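\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\indep}{\mathop{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bp}{\bar{\pi}}
\newcommand{\step}[1]{\par\noindent\underline{Step #1.}\ }

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Point Identification of Smooth Nonseparable Models using a Binary Instrument and an Arbitrary Equality Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a smooth triangular model with a continuous endogenous variable, continuous covariates, and a binary instrument, in which each equation is strictly increasing in a scalar unobservable.
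When the first-stage distribution functions do not cross, monotonicity or concavity generally yields only bounds.
We show that any equality restriction, meaning any nontrivial polynomial differential equation for the individual response functions, gives point identification under a rank condition.
Homogeneity, homotheticity, additivity, and index structure are examples.
The rank condition involves only the first stage, holds for almost every first stage, and covers every structural function that obeys the restriction.
The restriction may even be unknown and differ across individuals.
For bounded first stages that are uniformly noncrossing, we give a necessary and sufficient condition for identification in that case, and we show that restrictions holding as strict inequalities never give point identification.
An extension covers vectors of endogenous variables and outcomes under generic conditions on the first stage and the observed density.
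\end{abstract}

\section{Introduction}

This paper is about the triangular system
\begin{equation}\label{model}
Y=g(X,W,\epsilon),\qquad X=h(Z,W,\eta).
\end{equation}
Here $Y$ is an outcome, $X$ is a continuous endogenous variable, $W\in\R^q$ collects continuous covariates, and $Z\in\{0,1\}$ is an instrument.
The functions $g$ and $h$ are smooth and strictly increasing in the scalar unobservables $\epsilon$ and $\eta$.
We write $t=(x,w)\in\R^p$ and call $g(\cdot,e)$ the response function of type $e$.

D'Haultf\oe uille and F\'evrier (2015) and Torgovitsky (2015) discovered that a binary instrument can identify $g$, provided that the two conditional distribution functions of $X$ cross.
An instrument that moves everyone in the same direction, such as a cash transfer, produces no crossing.
Ishihara (2021) shows that identification then fails and that shape restrictions recover part of it.
Monotonicity or concavity gives bounds, which collapse to a point if $g$ is flat or linear, respectively, over a long enough interval.
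His results raise a general question: which shape restrictions can replace the crossing condition?

We answer this question for all restrictions that can be written as finitely many polynomial equalities and inequalities in $t$, the response function, and its derivatives.
There are three main results.

First, every nontrivial equality restriction $R=0$ has a rank condition (Theorem 1).
There is a nonzero polynomial $Q$ in $t$ and the derivatives of the first-stage quantile map such that, if $Q\neq0$ on a dense set, every $g$ obeying the restriction is point identified.
The polynomial does not depend on $g$ or on the dependence between $\epsilon$ and $\eta$, and the condition holds for almost every first stage.
The two supports of $X$ need not even overlap.
On a dense open set, the marginal effect of $X$ is a rational function of finitely many derivatives of observed quantile maps (Theorem 2).

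Second, no other restriction of this kind has such a rank condition.
One exists if and only if the restriction has empty interior (Corollary 1).

Third, the researcher need not know the restriction (Theorem 3).
Suppose only that each response function satisfies some equality restriction, which may depend on the type.
Then $g$ is point identified if the first-stage quantile map satisfies no equality restriction on any open set.
For bounded and uniformly noncrossing first stages, a version of this condition along orbits is necessary and sufficient.
Theorem 4 extends sufficiency to vector-valued $X$ and $Y$ with an unknown invertible first stage, under an additional generic condition on the observed density.

Earlier work treats particular restrictions.
Caetano and Escanciano (2021), whose idea is closest to ours, use variation of the first stage across covariates, together with separability in the covariates and a completeness-type condition.
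They do not need a monotone first stage, so their results are not special cases of ours.
Huang, Khalil, and Y\i ld\i z (2019) and Feng (2020) also supplement scarce instruments with covariates.
Masten and Torgovitsky (2016) and Newey and Stouli (2025) use models that are linear in known functions and allow richer heterogeneity.
Torgovitsky (2017) takes $g$ to be parametric.
Gunsilius (2026) extends the crossing argument to cyclically monotone multivariate first stages, and Sunada (2026) obtains a closed form for additive models with a continuous instrument.
The use of economic restrictions for nonparametric identification is developed by Matzkin (1994).
Ekeland, Heckman, and Nesheim (2004) show, in hedonic models, that generic nonlinearity can identify an additive structure.

Our proofs use differential algebra, an established tool for the identifiability of ordinary differential equation models (Ljung and Glad, 1994; Loman, Browning, and Baker, 2026).
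That literature eliminates the unobservables from a given model.
Our task is to show that, for every restriction, elimination leaves a nonzero condition on the first stage alone.
We do so by combining K\"ahler differentials (Johnson, 1969) with the principal symbols of the linearized restrictions.

The results concern identification, and they require smoothness.
We give no bound on the order of $Q$ and no sampling theory.

Section 2 states the assumptions.
Section 3 describes the identification problem and explains why inequalities do not solve it.
Section 4 contains the main results, and Section 5 concludes.
Proofs are in the appendices.

\section{Model}

Throughout, smooth means $C^\infty$.
The case $q=0$, without covariates, is allowed.

\begin{Assumption}
$Z\indep(\epsilon,\eta)\mid W$ and $0<P(Z=1|W)<1$.
The vector $W$ takes values in an open set $\mathcal W\subset\R^q$, on which it has a positive density.
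\end{Assumption}

Let $\X_z\equiv\{(h(z,w,v),w):w\in\mathcal W,\ 0<v<1\}$ and $\X\equiv\X_0\cup\X_1$.

\begin{Assumption}
(i) $h(z,\cdot,\cdot)$ is smooth on $\mathcal W\times(0,1)$ and $\partial_vh>0$.
(ii) $g$ is smooth on $\X\times(0,1)$ and $\partial_eg>0$.
\end{Assumption}

\begin{Assumption}
$(\epsilon,\eta)$ takes values in $(0,1)^2$, its conditional density given $W$ is positive and smooth on $(0,1)^2\times\mathcal W$, and $\eta|W\sim U(0,1)$.
\end{Assumption}

These are smooth versions of the usual assumptions.
A \emph{structure} is a specification of (\ref{model}) that satisfies them.
Two structures are \emph{observationally equivalent} if they generate the same distribution of $(Y,X,W,Z)$ and the same open sets
$$
\mathcal S_z\equiv\{(t,g(t,e)):t\in\X_z,\ 0<e<1\},\qquad z=0,1.
$$
The distribution already determines these sets up to null sets.

Let $g^{-1}(t,y)$ be the inverse of $g$ in $e$.
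We call $g$ \emph{point identified} in a class of functions if all observationally equivalent structures in that class give the same individual counterfactuals $g(x',w,g^{-1}(x,w,y))$.
This definition permits $W$ to be endogenous.
Under the normalization
\begin{equation}\label{norm}
\epsilon|W\sim U(0,1),
\end{equation}
it means that $g$ itself is unique.
Our positive results do not use (\ref{norm}), and our negative results hold even when it is imposed.

The next assumption is a uniform version of Ishihara's noncrossing condition.
Only the negative results use it.

\begin{Assumption}[No crossing]
$h$ is bounded, and $h(0,w,v)-h(1,w,v)\geq c_0$ for some $c_0>0$ and all $(w,v)$.
\end{Assumption}

The \emph{$k$-jet} of a function $u$ at $t$ is the vector $(t,(\partial^\alpha u(t))_{|\alpha|\leq k})$.
A \emph{differential polynomial} $R$ is a real polynomial in the coordinates of a jet, and $R[u](t)$ is its value at the jet of $u$.
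An \emph{equality restriction} is an equation $R[u]=0$ in which $R$ is not the zero polynomial.
We say that $g$ \emph{obeys} $R$ if $R[g(\cdot,e)]=0$ on $\X$ for every $e$.
A smooth function is \emph{thin} on an open set if it satisfies some equality restriction there.

\begin{Example}[Restrictions on production functions]
Let $q=1$, and let subscripts denote derivatives.
Constant returns to scale is $xu_x+wu_w-u=0$.
Additivity is $u_{xw}=0$, and linearity in the covariate is $u_{ww}=0$.
Homotheticity implies
$$
u_w(xu_{xx}+wu_{xw})-u_x(xu_{xw}+wu_{ww})=0 .
$$
By Lemma 1 below, the index model $G(a(x,e)+b(w,e),e)$ and the factor model $\sum_{j\leq J}a_j(x,e)b_j(w,e)$ also obey equality restrictions, whatever their smooth components.
All of these models are nonseparable, and their response functions range over infinite-dimensional sets.
\end{Example}

\section{Basic idea of identification}

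Using continuous versions of the conditional distributions, define the observed maps
\begin{align*}
\pi(t)&\equiv F^{-1}_{X|W,Z}\big(F_{X|W,Z}(x|w,0)\,\big|\,w,1\big),\qquad \bp(t)\equiv(\pi(t),w),\\
T(t,y)&\equiv F^{-1}_{Y|X,W,Z}\big(F_{Y|X,W,Z}(y|t,0)\,\big|\,\bp(t),1\big)
\end{align*}
for $(t,y)\in\mathcal S_0$.
The map $\bp$ is a diffeomorphism from $\X_0$ onto $\X_1$.
The \emph{orbit} of $t$ consists of the points $\bp^j(t)$, $j\in\mathbb Z$, that are defined.
The following proposition restates the starting point of D'Haultf\oe uille and F\'evrier (2015) and Torgovitsky (2015).

\begin{Proposition}
Every structure satisfies
\begin{equation}\label{link}
g(\bp(t),e)=T(t,g(t,e)),\qquad t\in\X_0 .
\end{equation}
A function $\tilde g$ belongs to an observationally equivalent structure if and only if $\tilde g(t,s)=g(t,\phi(t,s))$, where $\phi$ is smooth, each $\phi(t,\cdot)$ is an increasing diffeomorphism of $(0,1)$, and
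\begin{equation}\label{inv}
\phi(\bp(t),s)=\phi(t,s),\qquad t\in\X_0 .
\end{equation}
The two structures give the same counterfactuals if and only if $\partial_x\phi\equiv0$.
\end{Proposition}

For $e=\phi(t,s)$ and $y=g(t,e)$, the two marginal effects at $\bp(t)$ differ by
\begin{equation}\label{Delta}
\Delta(t,y)\equiv\partial_xg(\bp(t),e)-\partial_x\tilde g(\bp(t),s)
=-\partial_eg(\bp(t),e)\,\partial_x\phi(\bp(t),s).
\end{equation}
By (\ref{inv}), if $\partial_x\phi(\cdot,s)$ vanishes at a point, it vanishes on the whole orbit of that point.
Our aim is therefore to prove $\Delta=0$.

\subsection{How an equality restriction helps}

A thin function has few free derivatives.
Counting them, as Hilbert and Ostrowski did for superpositions of functions (see Ostrowski, 1920), gives the following lemma.

\begin{Lemma}
(i) A smooth function on an open subset of $\R^n$ is thin if and only if, for some $C$ and every $k\geq1$, its $k$-jets lie in a semialgebraic set of dimension at most $Ck^{n-1}$.
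These sets can be chosen to depend only on the equation.

(ii) Sums and products of thin functions are thin.
If $u$ and the components of a map $S$ between open subsets of $\R^n$ are thin, so is $u\circ S$.
If $S$ is a diffeomorphism, the components of $S^{-1}$ are thin.
Each new equation depends only on the original equations.
\end{Lemma}

Suppose for a moment that the two structures differ by an additive term, so that $\tilde g(t,s)=g(t,s)+b(t)$ with $b\circ\bp=b$.
If both have thin response functions, $b$ is thin.
Where $\partial_xb\neq0$, we can solve $b(\pi(t),w)=b(t)$ for $\pi$, and Lemma 1 shows that $\pi$ is locally thin.
A failure of identification thus forces an equation on the first stage.

This argument does not apply to the nonseparable model.
The dependence of $g$ on $e$ is unrestricted, so $\phi(\cdot,s)$ need not be thin.
We use the direction of the derivatives instead.
In $(t,y)$-space, the restrictions differentiate only along the graphs of the response functions.
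The map $\pi$ is constant in the $y$ direction, which is transversal to the graphs of both structures.
Lemma 5 in Appendix 2 shows that, for this reason, eliminating $g$, $\tilde g$, and $T$ always leaves a nontrivial equation for $\pi$.

\subsection{Unidentifiability under strict inequalities}

\begin{Proposition}
Suppose that Assumptions 1--4 hold and that the $k$-jets of all response functions lie in an open set $O$.
Then $g$ is not point identified among the functions with this property.
The same is true when both structures must satisfy (\ref{norm}).
\end{Proposition}

Examples are $\partial_xg>0$, $\partial_x^2g<0$, a negative definite Hessian, or all of these together.
The proposition does not conflict with Ishihara's point identification results, in which the inequalities bind.

\section{Identification under equality restrictions}

Sections 4.1 and 4.2 treat a known restriction, Section 4.3 an unknown one, and Section 4.4 the multivariate model.

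\subsection{The rank condition}

\begin{Theorem}
For every nonzero differential polynomial $R$, there are a nonzero differential polynomial $Q$ and integers $k,N\geq1$, depending only on $R$ and $p$, for which the following hold under Assumptions 1--3.

(i) If two observationally equivalent structures obey $R$, then $Q[\pi]\,\Delta=0$ on $\mathcal S_0$.
Hence, under the rank condition
\begin{equation}\label{rank}
\{t:Q[\pi](t)\neq0\}\ \text{is dense in }\X_0,
\end{equation}
every $g$ that obeys $R$ is point identified among the functions that obey $R$.

(ii) Take any two observationally equivalent structures, and let $y=g(t,e)=\tilde g(t,s)$ with $t\in\X_0$.
Suppose that $R[g]$, $R[\tilde g]$, and their derivatives in all arguments up to order $k$ are bounded in absolute value by $\kappa$ at $t$ and $\bp(t)$, for the types $e$ and $s$ respectively.
Then
$$
|Q[\pi](t)|\,|\Delta(t,y)|\leq C\kappa^{1/N}.
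$$
The constant $C$ depends only on $R$ and on an upper bound, at these points, for $|t|$, $1/\partial_x\pi$, $1/\partial_eg$, $1/\partial_s\tilde g$, and the absolute values of the derivatives of $\pi$, $g$, and $\tilde g$ of orders $0,\dots,k$.

(iii) Suppose that $R=\partial_{w_1}^lu-F$, where $l\geq1$ and $F$ has order at most $l$ and does not involve $\partial_{w_1}^lu$.
For first stages with $\pi=x-\delta(w)$, parts (i) and (ii) hold with $Q[\pi]$ replaced by a nonzero differential polynomial in $\delta$.
\end{Theorem}

Like the rank condition of the linear model, (\ref{rank}) concerns only the distribution of $(X,W,Z)$.
There is no exceptional set of structural functions.
If $\pi$ is analytic and $\X_0$ is connected, it suffices that $Q[\pi]\neq0$ at one point.
Part (ii) bounds the ambiguity in the marginal effect when the restriction holds only approximately.
Part (iii) covers the familiar first stage $X=\beta(W)-\delta(W)Z+\eta$, for instance with $g=a(x,e)+b(x,e)'w$.

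To state that (\ref{rank}) is generic, we use random perturbations in the spirit of Hunt, Sauer, and Yorke (1992).
Consider pairs of distinct concentric balls with rational centers and radii whose closures lie in the domain of a function.
For each pair, fix a smooth cutoff $\chi$ equal to one on the inner ball and zero outside the outer ball.
Let $\psi_1,\psi_2,\dots$ list the functions $\partial_x(\chi m)$, where $m$ is a monomial.
Add $\sum_j\lambda_j\psi_j$ to the function, with independent $\lambda_j\sim U(-c_j,c_j)$.
A property holds for \emph{almost every} function if, from every starting function and for all sufficiently small $c_j>0$, the perturbed function is admissible in the model and has the property with probability one.

\begin{Proposition}
Almost every $\pi$ is thin on no nonempty open set.
Such a $\pi$ satisfies (\ref{rank}) for all nonzero $Q$ at once.
\end{Proposition}

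A set of $k$-jets is \emph{semialgebraic} if it is a finite Boolean combination of polynomial equalities and inequalities.

\begin{Corollary}
Let $\mathcal C$ be a semialgebraic set of $k$-jets, and consider the structures whose response functions have all their $k$-jets in $\mathcal C$.
There is a nonzero $Q$ such that (\ref{rank}) implies point identification of every structure in this class if and only if $\mathcal C$ has empty interior.
\end{Corollary}

\subsection{Formulas for marginal effects}

Let $\mu(t,y)\equiv\partial_xg(\bp(t),g^{-1}(t,y))$.
This is the marginal effect under $Z=1$ for an individual observed at $(t,y)$ under $Z=0$.
Differentiating (\ref{link}) shows that the marginal effect under $Z=0$ is $(\mu\pi_x-T_x)/T_y$.

\begin{Theorem}
For every nonzero $R$, there is a finite list $(M_1,L_1),\dots,(M_J,L_J)$ of polynomials in $t$, $y$, $\pi$, $T$, and their derivatives with the following property.
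Suppose that Assumptions 1--3 hold, that $g$ obeys $R$, and that $U\subset\mathcal S_0$ is a nonempty open set on which $Q[\pi]\neq0$.
Then some $M_i$ is not identically zero on $U$, and the first such index satisfies
$$
M_i\,\mu=L_i\quad\text{on }U .
$$
\end{Theorem}

Thus, under (\ref{rank}), $\mu$ is given by one of finitely many rational formulas near each point of a dense open set, and the data determine which formula applies.

\begin{Example}[Capital grants]
Let $X$ be capital and $W$ a labor input that is fixed before the grant but may be correlated with productivity $\epsilon$.
Assume constant returns to scale.
Applying $x\partial_x+w\partial_w$ to (\ref{link}) and using Euler's identity at $t$ and $\bp(t)$ gives
$$
\mu=\frac{xT_x+wT_w+yT_y-T}{x\pi_x+w\pi_w-\pi}.
$$
The denominator serves as $Q[\pi]$.
If firms with $Z=0$ receive $\delta$ additional units of capital, then $\pi=x-\delta$ and $Q[\pi]=\delta$.
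The noncrossing first stage that yields only bounds under strict concavity therefore identifies every marginal product under constant returns.
\end{Example}

\begin{Remark}
The proofs of Theorems 1 and 2 relate $g$ near $t$ to $g$ near $\bp(t)$ only through (\ref{link}).
They therefore apply to $Y=g_Z(X,W,\epsilon)$ when each $g_z$ satisfies Assumption 2 (ii) and obeys $R$ on $\X_z$.
Under (\ref{rank}), the direct effect of $Z$ is then identified on $\X_0\cap\X_1$.
\end{Remark}

\subsection{Unknown restrictions}

Let $\mathcal G^*$ be the class of all $g$ such that $g(\cdot,e)$ is thin on $\X$ for each $e$.
The equation is unspecified, and its form, order, and coefficients may vary arbitrarily with $e$.
In particular, $\mathcal G^*$ contains all the models of Example 1.
Define the observable set
$$
\mathcal N\equiv\{t\in\X_0:\pi\text{ is thin on no neighborhood of }t\}.
$$

\begin{Theorem}
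Suppose that Assumptions 1--3 hold.

(i) If the union of the orbits that meet $\mathcal N$ is dense in $\X$, then every $g\in\mathcal G^*$ is point identified in $\mathcal G^*$.

(ii) If Assumption 4 holds and this union is not dense, then some structure with the same first stage and with $g\in\mathcal G^*$ is not point identified in $\mathcal G^*$, even under (\ref{norm}).
\end{Theorem}

By Proposition 3, $\mathcal N=\X_0$ for almost every first stage.
Two researchers who impose different equality restrictions then cannot both fit the population distribution and disagree about a counterfactual.
Part (ii) marks the limit of this conclusion.
A polynomial $\pi$ has $\mathcal N=\emptyset$, so under Assumption 4 the researcher must know something about the restriction, as in Example 2.

\subsection{Several endogenous variables and outcomes}

Now let $X\in\R^{d_X}$, $\eta\in(0,1)^{d_X}$, $Y\in\R^{d_Y}$, and $\epsilon\in(0,1)^{d_Y}$.
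We replace Assumptions 2 and 3 with the following.

\begin{Assumption}
$g$ and $h$ are smooth.
The maps $g(t,\cdot)$ and $h(z,w,\cdot)$ are injective and have nonsingular Jacobians.
The conditional density of $(\epsilon,\eta)$ given $W$ is positive and smooth in all its arguments.
\end{Assumption}

Define $\pi(t)\equiv h(1,w,h^{-1}(0,w,x))$.
No monotonicity is imposed, so $\pi$ cannot be read from conditional quantiles.
Let $\mathcal G^*$ require each component of each response function to be thin.
Let $f$ be the density of $(X,Y)$ given $W$ and $Z=0$, regarded as a function on $\mathcal S_0$.

\begin{Theorem}
Suppose that Assumptions 1 and 5 hold, together with the following conditions.

(a) No nonzero differential polynomial in the $d_X$ components of $\pi$ vanishes on a nonempty open set.

(b) If a diffeomorphism $S$ between open subsets of $\mathcal S_0$ has thin components, leaves $w$ unchanged, and satisfies $f=(f\circ S)|\det\nabla S|$, then $S$ is the identity.

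Then, for every $g\in\mathcal G^*$, both $\pi$ and $g$ are point identified in $\mathcal G^*$.
Condition (a) holds for almost every $\pi$, and (b) holds for almost every $f$.
\end{Theorem}

Here the components of $\pi$ are perturbed independently, and $\partial_x$ in the definition of $\psi_j$ means $\partial_{x_1}$.
Condition (b) excludes exact local symmetries of the observed density.
It is what replaces rank invariance in the first stage.

\section{Conclusions}

In the smooth triangular model, a semialgebraic shape restriction can replace crossing by a generic first-stage rank condition exactly when it implies an equality.
For almost every first stage, it is enough to know that each response function satisfies some equality restriction.
Two questions remain for empirical use: the lowest possible order of the rank condition for common restrictions, and the best attainable rates of estimation.

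\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix 1: Preliminary results}

We use the following facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998, Chapter 2).
Each is a finite union of smooth manifolds.
Dimension does not increase under closure or under semialgebraic maps.
A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

\begin{proof}[Proof of Proposition 1]
Assumptions 1--3 give $F_{X|W,Z}(h(z,w,v)|w,z)=v$, so $h$ is identified and $\pi(h(0,w,v),w)=h(1,w,v)$.
With $t_z=(h(z,w,v),w)$, they also give
$$
F_{Y|X,W,Z}(g(t_z,e)|t_z,z)=F_{\epsilon|\eta,W}(e|v,w),\qquad z=0,1 .
$$
This proves (\ref{link}).
For an observationally equivalent structure, put $\phi(t,s)=g^{-1}(t,\tilde g(t,s))$.
Both structures satisfy (\ref{link}) with the same $\pi$ and $T$, which yields (\ref{inv}).

Conversely, given $\phi$, let $\tilde\epsilon=\phi^{-1}(h(0,W,\eta),W,\epsilon)$.
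Then $(\tilde\epsilon,\eta)$ satisfies Assumptions 1 and 3.
By (\ref{inv}), $\tilde\epsilon=\phi^{-1}(X,W,\epsilon)$, so $Y=\tilde g(X,W,\tilde\epsilon)$.

Finally, the counterfactuals agree exactly when $\phi$ does not depend on $x$.
This is equivalent to $\partial_x\phi\equiv0$, because the sections of $\X_0$ and $\X_1$ at each $w$ are intervals, and (\ref{inv}) links them.
\end{proof}

\begin{proof}[Proof of Lemma 1]
(i) Let $R[u]=0$.
Consider the finite family of nonzero polynomials obtained from $R$ by differentiating zero or more times with respect to the jet coordinates $u_\alpha$.
Fix a nonempty open set $U$.
Among the members that vanish at $u$ on some nonempty open $U'\subset U$, choose $F$ of least degree.
It involves some $u_\alpha$, since a nonzero polynomial in $t$ cannot vanish on $U'$.

Order the multi-indices by length and then lexicographically, and let $u_\beta$ be the highest coordinate in $F$.
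By minimality, $(\partial F/\partial u_\beta)[u]\neq0$ at some point of $U'$.
For $\gamma\neq0$, differentiating $F[u]=0$ gives
$$
\frac{\partial F}{\partial u_\beta}[u]\;\partial^{\beta+\gamma}u=\text{a polynomial in $t$ and lower derivatives of $u$}.
$$
At that point, the $k$-jet is therefore a rational function, determined by $F$, of $t$ and of the derivatives whose index is not of the form $\beta+\gamma$ with $\gamma\neq0$.
There are $O(k^{n-1})$ such derivatives of order at most $k$.
Since $U$ was arbitrary, the jets at a dense set of points lie in finitely many rational images of dimension $O(k^{n-1})$.
All the jets lie in the closure of their union.

Conversely, the space of $k$-jets has dimension $n+\binom{n+k}{n}$, which exceeds $Ck^{n-1}$ for large $k$.
A nonzero polynomial then vanishes on the given set.

(ii) The jets of sums, products, compositions, and inverses are rational functions of the original jets.
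They thus lie in semialgebraic sets of dimension $O(k^{n-1})$, and (i) applies.
\end{proof}

The next lemma is the classical generalized Wronskian argument.
It holds for scalar or vector-valued $u$.

\begin{Lemma}
For each $l$ there is a nonzero differential polynomial $R_l$ with the following property.
If $u$ satisfies an equality restriction of order and degree at most $l$ on an open set, then $R_l[u]=0$ there.
\end{Lemma}

\begin{proof}
Let $m_1,\dots,m_J$ be the monomials of degree at most $l$ on the space of $l$-jets.
They are linearly independent, so their matrix of values at some $J$ jets is nonsingular.
After a small perturbation, these jets have distinct base points, and some polynomial $u^*$ has all of them.
The polynomials $m_j[u^*]$ are then linearly independent.
Hence $\det(\partial^{\beta_i}m_j[u^*](0))\neq0$ for suitable $\beta_1,\dots,\beta_J$.
Set $R_l[u]=\det(\partial^{\beta_i}m_j[u])$.
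This is a nonzero differential polynomial, and it vanishes whenever the functions $m_j[u]$ are linearly dependent.
\end{proof}

\begin{Lemma}
Under Assumptions 2 and 4, every nonempty open subset of $\X$ contains a point $t_0$ with the following property.
For all small balls $U$ centered at $t_0$, the same finitely many iterates $\bp^j$ are defined at every point of $U$, and the sets $\bp^j(U)$ are disjoint.

For $b_0\in C_c^\infty(U)$, let $b$ equal $b_0\circ\bp^{-j}$ on $\bp^j(U)$ and zero elsewhere.
Then $b\circ\bp=b$, $b\in C_c^\infty(\X)$, and $b|_{\X_0}\in C_c^\infty(\X_0)$.
\end{Lemma}

\begin{proof}
Each step lowers $x$ by at least $c_0$, so orbit lengths are bounded.
Choose $t_0$ with the longest orbit in the given open set.
The iterates defined at $t_0$ are defined nearby, and by maximality no others are.
If $U$ has diameter less than $c_0$, it contains at most one point of each orbit, so its images are disjoint.
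Their union consists of whole orbits, and each image is either contained in $\X_0$ or disjoint from it.
The claims about $b$ follow.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Take two nonnegative smooth functions that are positive exactly on two concentric balls, the first smaller than the second.
Extend them by Lemma 3 to $b_1$ and $b_2$.
Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set
$$
\phi(t,s)=s+\tau\chi(s)b_1(t)-\nu(w,s)b_2(t).
$$
If (\ref{norm}) is not imposed, take $\nu=0$.
Otherwise, the new structure satisfies (\ref{norm}) when
$$
\int_0^1\int_s^{\phi(h(0,w,v),w,s)}f_{\epsilon,\eta|W}(e,v|w)\,de\,dv=0 .
$$
Let $\Gamma$ be the compact set of $(w,s)$ with $w$ in the projection of $\operatorname{supp}b_1$ and $s\in\operatorname{supp}\chi$.
At $\tau=\nu=0$, the derivative of the left side in $\nu$ is negative on a neighborhood of $\Gamma$.
For small $\tau$, the implicit function theorem gives a unique small solution $\nu$, smooth in $(w,s,\tau)$.
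By uniqueness it vanishes when $\tau=0$ or $(w,s)\notin\Gamma$, so we may extend it by zero.

Thus $\phi=s$ outside a fixed compact set, and $\phi\to s$ with all derivatives as $\tau\to0$.
For small $\tau\neq0$, Proposition 1 applies and the jets of $\tilde g$ lie in $O$.
At the value of $w$ at the center of the balls, $b_1(\cdot,w)$ and $b_2(\cdot,w)$ are linearly independent and compactly supported.
Hence $\phi$ depends on $x$.
\end{proof}

\section*{Appendix 2: Eliminating the structural functions}

This appendix allows any $d_X$ and $d_Y$.
Put $p=d_X+q$ and $n=p+d_Y$, and let $\partial_1,\dots,\partial_n$ be the derivatives in $(t,y)$.
An ideal is \emph{differential} if it is closed under these derivations.
We use three standard results.

\begin{itemize}
\item[(F1)] Consider an $\R$-algebra with commuting derivations that is generated by finitely many elements and their derivatives.
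The radical of a differential ideal is differential, and increasing chains of radical differential ideals stabilize.
Every proper radical differential ideal is a finite intersection of prime differential ideals.
This is the Ritt--Raudenbush theorem (Kolchin, 1973, Chapter III).
\item[(F2)] Let $K/K_0$ be a field extension of characteristic zero, and let $\dd:K\to\Omega$ be the universal $K_0$-linear derivation.
Elements of $K$ are algebraically independent over $K_0$ if and only if their differentials are linearly independent over $K$ (Eisenbud, 1995, Theorem 16.14).
\item[(F3)] Commuting derivations of $K$ that preserve $K_0$ induce commuting additive maps on $\Omega$, with $\partial_i(a\,\dd b)=(\partial_ia)\,\dd b+a\,\dd(\partial_ib)$ (Johnson, 1969).
\end{itemize}

For a field $K$ with these derivations, let $\D$ be the ring of operators $\sum_\alpha c_\alpha\partial^\alpha$ with $c_\alpha\in K$.
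Let $\D_k$ consist of the operators of order at most $k$, with $\D_k=0$ for $k<0$.
The \emph{symbol} of an operator $P$ of order $k$ is $\sigma(P)=\sum_{|\alpha|=k}c_\alpha\xi^\alpha$, a polynomial in $\xi=(\xi_t,\xi_y)$.
Symbols multiply under composition.
The next lemma is a standard property of characteristic varieties (see Bj\"ork, 1979), and we include its short proof.

\begin{Lemma}
Let $\theta_1,\dots,\theta_J$ be elements of a left $\D$-module, with $P_i\theta_i=0$ and $P_i\neq0$.
Every $\zeta\in\sum_iK\theta_i$ is annihilated by an operator whose symbol is a power of $\prod_i\sigma(P_i)$.
\end{Lemma}

\begin{proof}
Let $P=P_1\cdots P_J$ have order $l$, and put $V_k=\sum_i\D_k\theta_i$.
For $A\in\D_k$, the operators $PA$ and $A(\prod_{j\neq i}P_j)P_i$ agree modulo $\D_{k+l-1}$.
The second annihilates $\theta_i$.
Therefore $PV_k\subset V_{k+l-1}$.

The graded $K[\xi]$-module $\bigoplus_kV_k/V_{k-1}$ is finitely generated.
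By Hilbert's basis theorem, so is its submodule $\bigoplus_k(\D\zeta\cap V_k)/(\D\zeta\cap V_{k-1})$.
Take generators represented by $A_j\zeta\in V_{k_j}$ with $k_j\geq0$, and let $c\geq0$ bound the orders of the $A_j$.
Induction on $k$ gives
$$
\D\zeta\cap V_k\subset\sum_j\D_{k-k_j}A_j\zeta\subset\D_{k+c}\zeta .
$$
Since $\zeta\in V_0$, we obtain
$$
P^{c+1}\zeta\in\D\zeta\cap V_{(c+1)(l-1)}\subset\D_{(c+1)l-1}\zeta .
$$
Thus $P^{c+1}$ minus an operator of lower order annihilates $\zeta$.
\end{proof}

We now encode a pair of structures algebraically.
Start with the real polynomial ring in $t$, $y$, and the formal derivatives $\partial_t^\alpha\pi_i$, $\partial^\beta T_j$, $\partial^\beta r_j$, and $\partial^\beta\tilde r_j$, where $i\leq d_X$ and $j\leq d_Y$.
Set $\partial_y\pi=0$.
Let $\mathcal R$ be the ring obtained by inverting $\det\partial_x\pi$, $\det\partial_yr$, and $\det\partial_y\tilde r$.
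Fact (F1) applies to $\mathcal R$.
Consider the four pairs
\begin{equation}\label{charts}
(a,c)=((t,r),y),\quad((t,\tilde r),y),\quad((\bp,r),T),\quad((\bp,\tilde r),T).
\end{equation}
Each $n$-tuple $a$ has an invertible Jacobian.
Hence there are unique $\mathcal R$-linear combinations $E_1^a,\dots,E_n^a$ of the $\partial_k$ with $E_i^aa_j=1\{i=j\}$.
They commute, since their commutators are combinations of the $\partial_k$ that annihilate $a$.
For each pair and each $j\leq d_Y$, define the \emph{residual}
\begin{equation}\label{resid}
R\big(a_1,\dots,a_p,(E^\alpha c_j)_\alpha\big),\qquad E^\alpha=(E_1^a)^{\alpha_1}\cdots(E_p^a)^{\alpha_p}.
\end{equation}
Also define $\Delta_{ij}=E_i^{(\bp,r)}T_j-E_i^{(\bp,\tilde r)}T_j$ for $i\leq d_X$.

Suppose that two structures satisfy (\ref{link}) with the same $\pi$ and $T$.
Substitute $r=g^{-1}(t,y)$ and $\tilde r=\tilde g^{-1}(t,y)$.
Then $y=g(t,r)$ and $T=g(\bp,r)$, and likewise for $\tilde g$.
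The residuals become $R[g_j]$ and $R[\tilde g_j]$ evaluated at $t$ and at $\bp(t)$.
The $\Delta_{ij}$ become the entries of (\ref{Delta}).

\begin{Lemma}
For every nonzero $R$, there are a nonzero differential polynomial $Q$ in $\pi$ and an integer $N\geq1$ such that each $(Q[\pi]\Delta_{ij})^N$ is a finite $\mathcal R$-linear combination of the residuals and their derivatives.
\end{Lemma}

\begin{proof}
\step{1}
We first reduce the claim to a statement about fields.
Let $I$ be the radical of the differential ideal generated by the residuals.
We need $Q[\pi]\Delta_{ij}\in I$ for all $i,j$.
If $I=\mathcal R$, take $Q=1$.
Otherwise, $I$ is a finite intersection of prime differential ideals by (F1).
It suffices to show that each of these primes that omits some $\Delta_{ij}$ contains a nonzero differential polynomial in $\pi$.
The product of those polynomials is then the required $Q$.

Fix such a prime $\mathfrak p$, and let $K$ be the fraction field of $\mathcal R/\mathfrak p$.
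A nonzero polynomial in $(t,y)$ has a derivative that is a nonzero constant, so it is not in $\mathfrak p$.
Thus $K\supset K_0\equiv\R(t,y)$.
By (F3), the module $\Omega$ of $K/K_0$ is a left $\D$-module, and $\dd t=\dd y=0$.

\step{2}
We next differentiate in the coordinates (\ref{charts}).
Fix one tuple $a$, write $E_i=E_i^a$, and define
$$
\omega_a(b)=\dd b-\sum_{i=1}^n(E_ib)\,\dd a_i,\qquad b\in K .
$$
This is an $\R$-linear derivation from $K$ to $\Omega$, and $\omega_a(a_i)=0$.
Apply $\dd$ to the chain rule $\partial_kb=\sum_j(\partial_ka_j)E_jb$ and use (F3).
The terms in $\dd(\partial_ka_i)$ cancel, leaving
\begin{align*}
\partial_k\omega_a(b)
&=\sum_j(\partial_ka_j)\,\dd(E_jb)-\sum_i(\partial_kE_ib)\,\dd a_i\\
&=\sum_j(\partial_ka_j)\Big\{\dd(E_jb)-\sum_i(E_iE_jb)\,\dd a_i\Big\}.
\end{align*}
Inverting the Jacobian of $a$ gives
\begin{equation}\label{commute}
E_j\,\omega_a(b)=\omega_a(E_jb).
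\end{equation}

\step{3}
We show that, for each pair in (\ref{charts}) and each $j$, the element $\omega_a(c_j)$ is annihilated by an operator $P$ with
\begin{equation}\label{symbol}
\sigma(P)(\xi_t,0)\neq0\quad\text{in }K[\xi_t].
\end{equation}
The residual (\ref{resid}) is zero in $K$.
Choose a nonzero real polynomial $F$ of least degree such that $F(a_1,\dots,a_p,(E^\alpha c_j)_\alpha)=0$ in $K$.
It involves some $u_\alpha$, since otherwise applying a suitable $E_i$ would give a relation of lower degree.
Let $F_\alpha\in K$ be the value of $\partial F/\partial u_\alpha$.
By minimality, some $F_\alpha$ is nonzero.
Applying $\omega_a$ and using (\ref{commute}), we obtain
$$
P\,\omega_a(c_j)=0,\qquad P=\sum_\alpha F_\alpha E^\alpha .
$$
The elements $a_1,\dots,a_p$ are annihilated by $\partial_y$.
The equations $E_ia_k=1\{i=k\}$ for $i,k\leq p$ therefore show that the linear forms $\sigma(E_i)(\xi_t,0)$, $i\leq p$, are linearly independent.
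The symbol of $P$ is a nonzero polynomial in $\sigma(E_1),\dots,\sigma(E_p)$.
This proves (\ref{symbol}).

\step{4}
We eliminate $r$, $\tilde r$, and $T$.
Let $V$ be the $K$-span of the $4d_Y$ elements $\omega_a(c_j)$.
In vector notation, $\omega_{(t,r)}(y)=-(\partial_yr)^{-1}\dd r$.
Hence every $\dd r_j$ lies in $V$, and so does every $\dd\tilde r_j$.
Since $\dd w=0$, subtracting $\omega_{(\bp,r)}(T_j)$ from $\omega_{(\bp,\tilde r)}(T_j)$ now gives
$$
\zeta\equiv\sum_{i\leq d_X}\Delta_{ij}\,\dd\pi_i\in V .
$$
Choose $j$ so that some $\Delta_{ij}$ is nonzero in $K$.
By Lemma 4 and Step 3, $\zeta$ is annihilated by an operator $P^*$ that satisfies (\ref{symbol}).

Because $\partial_y\dd\pi_i=0$, the equation $P^*\zeta=0$ is a $K$-linear relation among the elements $\dd(\partial_t^\alpha\pi_i)$.
When $|\alpha|$ equals the order of $P^*$, the coefficient of $\dd(\partial_t^\alpha\pi_i)$ is $\Delta_{ij}$ times the coefficient of $\xi_t^\alpha$ in $\sigma(P^*)$.
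By (\ref{symbol}), the relation is nontrivial.
By (F2), $\mathfrak p$ contains a nonzero polynomial in $t$, $y$, and the derivatives of $\pi$.
Differentiating it in $y$ as often as possible without obtaining zero gives a nonzero element of $\mathfrak p$ that does not involve $y$.
\end{proof}

\section*{Appendix 3: Proofs of the results in Section 4}

\begin{proof}[Proof of Theorem 1]
Substitute the two structures into the identity of Lemma 5.

(i) The residuals vanish, so $Q[\pi]\Delta=0$.
Under (\ref{rank}), continuity gives $\Delta\equiv0$.
By (\ref{Delta}), $\partial_x\phi=0$ on $\X_1$, and by (\ref{inv}) the same holds on $\X_0$.

(ii) The identity involves finitely many derivatives, and $k$ is chosen to exceed all their orders.
By the chain rule, its coefficients are bounded in terms of the stated quantities, and the derivatives of the residuals are bounded by a constant times $\kappa$.
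Taking $N$th roots gives the claim.

(iii) Repeat the proof of Lemma 5 with $\pi=x-\delta$ and $\partial_x\delta=\partial_y\delta=0$.
In Step 3, use $R$ itself in place of the minimal relation.
Let $\xi^*$ have entry one in the $w_1$ position and zero elsewhere.
Then $\sigma(E_i^a)(\xi^*)=E_i^aw_1$, and $w_1$ is an entry of every tuple $a$.
The form of $R$ therefore gives $\sigma(P)(\xi^*)=1$ for all four operators, and hence $\sigma(P^*)(\xi^*)=1$.
If $P^*$ has order $l^*$, the coefficient of $\dd(\partial_{w_1}^{l^*}\delta)$ in $P^*\zeta$ is $-\Delta\neq0$.
Thus the derivatives of $\delta$ are algebraically dependent over $\R(t,y)$.
Differentiation in $x$ and $y$ removes these variables from the relation.
\end{proof}

\begin{proof}[Proof of Proposition 3]
We allow any $d_X$ and prove condition (a) of Theorem 4 for almost every $\pi$.
Each $\psi_j$ has compact support.
For small $c_j$, the series therefore converges with all derivatives and lies in any prescribed neighborhood of zero in the strong $C^1$ topology.
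Diffeomorphisms form an open set in that topology (Hirsch, 1976, Chapter 2).
The perturbed $\bp$ is thus a diffeomorphism from $\X_0$ onto $\X_1$, with $\partial_x\pi>0$ in the scalar case.
It is generated by the first stage with $h(1,w,v)=\pi(h(0,w,v),w)$.

At any fixed $t$, finitely many $\psi_j$ span the jets of any given order.
Hence every finite collection of derivatives of the perturbed $\pi$ at $t$ has a joint density.
Take $R_l$ from Lemma 2, and choose a countable dense set of points $t$ at which no $R_l(t,\cdot)$ is the zero polynomial.
With probability one, $R_l[\pi](t)\neq0$ for all $l$ and all these $t$.
Lemma 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary 1]
If $\mathcal C$ has empty interior, it lies in the zero set of a nonzero $R$, and Theorem 1 applies.
Otherwise, choose a polynomial $u$ with a jet in the interior of $\mathcal C$.
For small $\tau>0$, the function $g(t,e)=u(t)+\tau e$ has all its jets in that interior when $t$ ranges over a small ball.
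Choose a first stage supported in this ball that satisfies Assumption 4.
By Proposition 3, a small perturbation satisfies both Assumption 4 and (\ref{rank}) for every nonzero $Q$.
By Proposition 2, $g$ is not point identified.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $\mathcal A$ be the polynomial ring in $t$, $y$, and the formal derivatives of $\pi$ and $T$, with $\partial_x\pi$ and $Q[\pi]$ inverted.
Form $\mathcal B$ by adjoining the derivatives of $r$ and $1/\partial_yr$, and then dividing by the differential ideal of the two residuals that involve $r$.
Put $\mu=E_1^{(\bp,r)}T\in\mathcal B$.
Lemma 5 says that $\mu\otimes1-1\otimes\mu$ is nilpotent in $\mathcal B\otimes_{\mathcal A}\mathcal B$.

Suppose that $M_1,\dots,M_{i-1}$ have been chosen.
Let $I_i$ be the radical differential ideal that they generate in $\mathcal A$, with $I_1=0$.
If $I_i\neq\mathcal A$, choose a prime $\mathfrak q$ minimal over $I_i$.
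The localization $K=(\mathcal A/I_i)_{\mathfrak q}$ is a field.
Let $B$ be $K\otimes_{\mathcal A}\mathcal B$ modulo its nilpotent elements.
Over a field of characteristic zero, a tensor product of reduced algebras is reduced.
Hence $\mu\otimes1=1\otimes\mu$ in $B\otimes_KB$, which forces $\mu\in K\cdot1$.

Clearing denominators gives $M_i\notin\mathfrak q$ and $L_i\in\mathcal A$ such that $M_i\mu-L_i$ is nilpotent modulo $I_i\mathcal B$.
After multiplication by a unit, both are polynomials.
Since $M_i\notin I_i$, the ideals increase strictly.
By (F1), the construction ends with $I_{J+1}=\mathcal A$.

Now substitute the structure on $U$.
If $M_1,\dots,M_{i-1}$ vanish on $U$, so does every element of $I_i$, and hence $M_i\mu=L_i$ on $U$.
They cannot all vanish, because $1\in I_{J+1}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
(i) Let $g,\tilde g\in\mathcal G^*$ be observationally equivalent.
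The sets $H_l=\{e:R_l[g(\cdot,e)]\equiv0\}$ are closed, and they cover $(0,1)$ by Lemma 2.
By Baire's theorem, the union $H$ of their interiors is dense.
Define $\tilde H$ in the same way for $\tilde g$.

Fix $t\in\mathcal N$.
The types $s\in\tilde H$ with $\phi(t,s)\in H$ are dense.
For such an $s$, put $y=\tilde g(t,s)$.
For some $l$ and $l'$, the residuals of $R=R_lR_{l'}$ vanish near $(t,y)$.
Lemma 5 gives a nonzero $Q$ with $Q[\pi]\Delta=0$ near that point.
Since $t\in\mathcal N$, it is a limit of points where $Q[\pi]\neq0$, so $\Delta(t,y)=0$.
By (\ref{Delta}), (\ref{inv}), and continuity in $s$, we have $\partial_x\phi=0$ on the orbit of $t$ for all $s$.
The union of these orbits is dense, so $\partial_x\phi\equiv0$.

(ii) Apply Lemma 3 to an open set whose orbits avoid $\mathcal N$.
Shrink $U$ so that $\pi$ is thin on each $\bp^j(U)$ contained in $\X_0$.
For $\rho$ smaller than the radius of $U$, let $b_0(t)=\exp\{-1/(\rho^2-|t-t_0|^2)\}$ when $|t-t_0|<\rho$, and let $b_0=0$ elsewhere.
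This function is thin, because
$$
(\rho^2-|t-t_0|^2)^2\,\partial_xb_0+2(x-x_0)b_0=0 .
$$
By Lemma 1, its extension $b$ is thin on each $\bp^j(U)$.
The product of these finitely many equations with the equation $u=0$ shows that $b$ is thin on $\X$.

Let $\Phi$ be the standard normal distribution function.
Take $g(t,e)=\Phi^{-1}(e)$, with $\epsilon$ uniform and independent of $(\eta,W,Z)$.
Define $a(w,s)$ by
$$
\int_0^1\Phi\big(a(w,s)+b(h(0,w,v),w)\big)\,dv=s .
$$
It is smooth because $b|_{\X_0}$ has compact support.
Set $\tilde g(t,s)=a(w,s)+b(t)$.
Both $g$ and $\tilde g$ belong to $\mathcal G^*$ by Lemma 1.
The map $\phi=\Phi(a+b)$ satisfies the conditions of Proposition 1 and depends on $x$.
By the choice of $a$, both structures satisfy (\ref{norm}).
\end{proof}

\begin{proof}[Proof of Theorem 4]
\step{1}
We identify $\pi$.
Let $G(t,e)=(t,g(t,e))$ and
$$
\Pi=G\circ(\bp\times\mathrm{id})\circ G^{-1}:\mathcal S_0\to\mathcal S_1 .
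$$
Define $\tilde\Pi$ in the same way for an observationally equivalent structure with $\tilde g\in\mathcal G^*$.
Given $W$, both maps carry the law of $(X,Y)$ under $Z=0$ to its law under $Z=1$.
Hence $S=\tilde\Pi^{-1}\circ\Pi$ leaves $w$ unchanged and satisfies $f=(f\circ S)|\det\nabla S|$.

Define $H$ and $\tilde H$ as in the preceding proof, now requiring every component to satisfy $R_l$.
The points of $\mathcal S_0$ at which $g^{-1}\in H$ and $\tilde g^{-1}\circ\Pi\in\tilde H$ form a dense open set.
Near the corresponding arguments, $G$ and $\tilde G$ have thin components as maps of $n$ variables.
So do $\bp\times\mathrm{id}$ and its counterpart, because each component omits a variable.
By Lemma 1, $S$ has thin components near every such point.
Condition (b) and continuity give $S=\mathrm{id}$, so $\tilde\Pi=\Pi$.

\step{2}
We identify $g$.
Write $\Pi=(\bp,T)$.
Both structures satisfy (\ref{link}) with these maps, so (\ref{inv}) and (\ref{Delta}) hold.
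Consider the dense open set where $g^{-1}\in H$ and $\tilde g^{-1}\in\tilde H$.
Near each of its points, Lemma 5 gives $Q[\pi]\Delta_{ij}=0$ for a nonzero $Q$.
Condition (a) and continuity yield $\Delta\equiv0$, so $\partial_x\phi=0$ on $\X_1$.
The sections of $\X_1$ are connected.
Together with (\ref{inv}), this shows that $\phi$ does not depend on $x$.

\step{3}
We prove genericity.
Condition (a) was treated in the proof of Proposition 3.
Each $\psi_j$ integrates to zero in $x_1$, so for small $c_j$ the perturbed $f$ is a positive smooth conditional density.
It is obtained by changing only the law of $(\epsilon,\eta)$.

By Lemma 2, it suffices to fix $l$ and exclude maps $S$ whose components satisfy $R_l$ in $n$ variables.
By Lemma 1, their $(k+1)$-jets lie in a fixed semialgebraic set $\Sigma$ of dimension $O(k^{n-1})$.
Choose $k$ so that $\dim\Sigma<J\equiv\binom{n+k}{n}$.
If $S$ is not the identity, it has an invertible jet in $\Sigma$ whose source and target are distinct points of $\mathcal S_0$.

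Cover the set of such jets by countably many manifolds of dimension less than $J$, chosen as follows.
On each manifold, the source lies in the inner ball of one fixed cutoff, and the target lies outside its closed outer ball.
There are then $J$ functions $\psi_j$ that form a basis of the $k$-jets at the source and vanish near the target.
Condition on all the other coefficients.
The $k$-jet at the source of the equation $f=(f\circ S)|\det\nabla S|$ determines the remaining $J$ coefficients as a smooth function of the jet of $S$.
A smooth image of a manifold of dimension less than $J$ is a null set in $\R^J$.
Taking the countable union shows that (b) fails with probability zero.
\end{proof}

\end{document}
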